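# The Exact Price of Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness an experiment must give up to balance covariates when its audience knows the design and analyzes the data optimally. Under coin flips, an experimenter who adjusts for $d$ covariates loses $d$ of her $N$ observations. If every participant has small leverage, the cheapest way to cut this loss to $ad$, with $0<a<1$, costs a skeptical audience $(1-\sqrt a)^2d$ observations to leading order. This holds for the squared error of unbiased estimators under arbitrary bounded potential outcomes, for all estimators when $d\gg N^{2/3}$, and for policy regret under Gaussian outcomes with a constant effect. For every Gaussian prior with small leverage, a smooth form of rerandomization attains the efficient frontier to leading order. Without the leverage condition, we prove a sharp arcsine inequality for Gaussian audiences.

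Banerjee et al. (2020) model an experimenter who weighs performance under her own prior against performance under the priors of an adversarial audience. They show that Gaussian priors make subjective performance a matter of Mahalanobis balance. They also show that choosing the best of $K$ random assignments keeps worst-case regret below $2\sqrt{\ln K/N}$. This is an upper bound for one procedure. It leaves open how much robustness a given amount of balance must cost, and whether rerandomization is an efficient way to obtain it. This paper answers both questions when leverages are small.

We depart from their formulation in one respect. The experimenter and her audience share a design and a data set, but each analyzes the data in their own way. Our lower bounds therefore also apply when they must share a decision rule. Our attainment results use two rules.

*Earlier work.—*The minimax role of randomization is classical (Wu, 1981). The trade-off with balance has mostly been studied for a fixed, unadjusted estimator, for which robustness depends on the largest eigenvalue of the covariance matrix of assignments (Efron, 1971; Kallus, 2018; Harshaw et al., 2024). Morgan and Rubin (2012), Wang and Li (2022), and Cytrynbaum (2026) study what balance does for that estimator. With optimal estimators and a fixed model, balance brings no first-order gain (Armstrong, 2022), so a finer accounting is needed.

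Aronow and Lopatto (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) develop minimax theory for finite populations. The closest result is due to Hull (2026). He finds that, for equivariant affine estimators, exact balance within $J$ blocks costs $J$ observations. This corresponds to one endpoint of the frontier below. We derive the whole frontier, over all designs and allowing nonlinear analyses.

## A. Balance and Robustness as Lost Observations

An experiment $\mathcal E$ is a distribution over assignments $\tau\in\{-1,1\}^N$, where $\tau_i=1$ denotes treatment. Let $C\equiv\mathbb E_{\mathcal E}[\tau\tau^\top]$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Throughout, $\Delta$ is half the average treatment effect.

*The experimenter.—*She believes that

$$y=\tau\Delta+b+\varepsilon,\qquad b\sim\mathcal N(0,\Omega),\quad\varepsilon\sim\mathcal N(0,I),$$

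where $b$ and $\varepsilon$ are independent and $b$ collects the effects of covariates. Given $\tau$, her efficient estimate of $\Delta$ has precision $N-\tau^\top H\tau$, with $H\equiv\Omega(I+\Omega)^{-1}$. To include diffuse priors, we allow any symmetric $H$ with $0\preceq H\preceq I$. Define

$$\ell\equiv\mathbb E_{\mathcal E}[\tau^\top H\tau],\qquad d\equiv\operatorname{tr}H,\qquad\delta\equiv\max_iH_{ii}.$$

The *imbalance* $\ell$ is the expected number of observations she loses, a measure familiar from clinical trials (Atkinson, 2002). Independent coin flips give $\ell=d$. We call $\delta$ the *leverage*.

With a diffuse prior on the coefficients of $d$ covariates, $H$ is the projection on their span. If covariates are centered and groups have equal size, $\tau^\top H\tau$ is then $N/4$ times the squared Mahalanobis distance between group means. For i.i.d. Gaussian covariate vectors, $\delta\to0$ in probability whenever $d/N\to0$.

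*An audience with bounded outcomes.—*A state is any table of potential outcomes $y_i^{+},y_i^{-}\in[-1,1]$, and $\Delta=\frac1{2N}\sum_i(y_i^+-y_i^-)$. An estimator is any function $F(\tau,y)$. Let $V_A$ be the minimax mean squared error over all estimators. Let $V_U$ be the minimax value over estimators that are unbiased in every state, with $V_U=\infty$ if there are none. The audience's losses, in observations, are

$$L_U\equiv N-1/V_U,\qquad L_A\equiv N-1/V_A\le L_U.$$

Our lower bounds use only outcomes in $\{-1,1\}$, so the results also hold for binary outcomes.

*An audience with Gaussian outcomes.—*Here $y=\tau\Delta+u$, with $u\sim\mathcal N(0,\Sigma)$ independent of $\tau$. A state is any $\Delta\in\mathbb R$ and any $\Sigma$ with $\operatorname{tr}\Sigma\le N$. A policy rule decides whether to adopt the treatment, and its regret is $|\Delta|$ times the probability of the wrong decision. Let $\rho$ be the minimax regret over all rules.

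With $n$ independent observations of unit variance, minimax regret is $c/\sqrt n$, where $c\equiv\max_{z\ge0}z\Phi(-z)$ (Tetenov, 2012). We therefore set

$$L_G\equiv N-(c/\rho)^2.$$

Coin flips give $L_U=L_G=0$, as Lemmas 1–3 below imply.

## B. The Efficient Frontier

Let $q>0$ be the weight on the experimenter's loss relative to the audience's. Define

$$S\equiv I+qH,\qquad d_q\equiv\operatorname{tr}(qHS^{-1})\ge\frac{q}{1+q}\,d.$$

*Smooth rerandomization*, denoted $\mathcal E_q$, draws $\tau$ by coin flips, accepts it with probability

$$\exp\left(-\tfrac12\tau^\top(S^2-I)\tau\right),$$

and otherwise draws again. The number of draws can be exponential in $d$, and we make no claim of computational efficiency.

**PROPOSITION 1:** *For every $q>0$ there are constants $\delta_0>0$ and $A$, depending only on $q$, such that the following hold for all $N$, all $H$ with $\delta\le\delta_0$, and $L\in\{L_U,L_G\}$.*

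*(i) Every experiment satisfies*
$$L+q\ell\ \ge\ d_q-A\sqrt\delta\,d.$$

*(ii) Experiment $\mathcal E_q$ satisfies*
$$\left|\ell-\operatorname{tr}(HS^{-2})\right|\le A\sqrt\delta\,d,\qquad\left|L-\operatorname{tr}\left[(I-S^{-1})^2\right]\right|\le A\sqrt\delta\,d.$$

*Both points hold for $L=L_A$ after adding $AN^{2/3}$ to the error terms.*

Since $\operatorname{tr}[(I-S^{-1})^2]+q\operatorname{tr}(HS^{-2})=d_q$, smooth rerandomization minimizes $L+q\ell$ over all experiments, up to a relative error of order $\sqrt\delta$. The constants do not depend on the number of covariates.

**COROLLARY 1:** *Consider projections $H$ with $\delta\to0$. Let $L$ be $L_U$ or $L_G$, or let $L=L_A$ with $d/N^{2/3}\to\infty$. Any sequence of experiments with $\ell/d\to a\in[0,1]$ satisfies*
$$\liminf L/d\ \ge\ (1-\sqrt a)^2.$$
*For $a\in(0,1)$, experiment $\mathcal E_q$ with $q=a^{-1/2}-1$ attains this bound.*

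To leading order, the frontier is therefore

$$\sqrt\ell+\sqrt L=\sqrt d.$$

Coin flips place a loss of $d$ on the experimenter. Perfect balance places a loss of at least $d$ on the audience. Halving the standard deviation of covariate differences costs each party only $d/4$. With weight $\omega\in(0,1)$ on $\ell$ and $1-\omega$ on $L$, it is optimal to scale that standard deviation by $1-\omega$, so neither extreme is optimal.

The curvature comes from optimal analysis. For a projection $H$ with $d<N$, we have $\|C\|\ge(N-\ell)/(N-d)$. A Gaussian audience tied to the estimator $\tau^\top y/N$ faces worst-case variance $\|C\|/N$, and so loses at least one observation for each that the experimenter gains. The efficient analysis instead weights outcomes by $C^{-1/2}\tau$.

*The least favorable skeptic.—*The skeptic who delivers point (i) believes that outcomes are themselves unusually well balanced. With binary outcomes, he draws them by smooth rerandomization, with $S$ in place of $S^2$. His covariance matrix is then approximately the square root of that of the optimal design.

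*Best-of-$K$ rerandomization.—*Let $\mathcal E^K$ draw $K$ assignments by coin flips and keep the first one that minimizes $\tau^\top H\tau$. Let $v_K$ be the expected minimum of $K$ independent $\chi^2_d$ variables, divided by $d$.

**PROPOSITION 2:** *Fix $d\ge1$ and $K\ge2$, and consider projections $H$ of rank $d$ with $\delta\to0$. Under $\mathcal E^K$,*
$$\ell\to d\,v_K,\qquad L_U\to d\,(1-\sqrt{v_K})^2,\qquad L_G\to d\,(1-\sqrt{v_K})^2.$$
*In particular, $\mathcal E^K$ is asymptotically on the efficient frontier.*

Whatever the fixed $K$, the limiting cost is below $d$ observations. With two covariates, $v_K=1/K$, and equal weights on the two parties call for $K=4$.

## C. Arbitrary Leverage

Small leverage rules out priors with one parameter for every few participants, such as those that motivate matched pairs. For Gaussian audiences, these priors obey a finite-sample inequality.

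**PROPOSITION 3:** *For every $N$, every $H$, and every experiment,*
$$\arcsin\sqrt{\ell/N}+\arcsin\sqrt{L_G/N}\ \ge\ \arcsin\sqrt{d/N}.$$
*The inequality is sharp. For every dyadic rational $\kappa\in(0,1)$ and every $m\in[0,\kappa]$, there is a sequence of projections and experiments with $d/N=\kappa$ and $\ell/N=m$ along which it becomes an equality in the limit.*

For example, suppose the experimenter believes in pair fixed effects, so that $d=N/2$. Coin flips cost her half the sample, and matched pairs cost the audience half the sample. Splitting each pair independently with probability $\cos^2(\pi/8)\approx0.85$ costs each party about 15 percent in large samples.

Substantial balance is never free, whatever the leverage.

**COROLLARY 2:** *There are universal constants $c_0,A_0>0$ such that, for every $H$ and $\gamma>0$, any experiment with $\ell\le d-\gamma N$ satisfies*
$$L_G\ge\gamma^2N,\qquad L_A\ge c_0\gamma^3N-A_0N^{2/3}.$$

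## D. Proofs

For a function $f$ on $\{-1,1\}^N$, let $\partial_if\equiv\frac12(f|_{s_i=1}-f|_{s_i=-1})$. If $s$ has full support and $m_i\equiv\mathbb E[s_i|s_{-i}]$, then

$$\mathbb E[(s_i-m_i)f\,|\,s_{-i}]=(1-m_i^2)\,\partial_if.\tag{1}$$

We also use the fact that for symmetric matrices $X\succeq0$ and $Y\succeq\lambda I$, with $\lambda>0$,

$$\|X-Y\|_F\le\|X^2-Y^2\|_F/\lambda.\tag{2}$$

To see this, evaluate both differences between an eigenvector of $X$ and an eigenvector of $Y$.

Let $W\equiv C^{-1/2}$ on the range of $C$, and $W\equiv0$ on its kernel. Set $w\equiv W\tau$ and $T\equiv\tau^\top W\tau$. As $\tau$ lies in the range of $C$ almost surely,

$$\mathbb E[ww^\top]\preceq I,\qquad\mathbb E[T]=\operatorname{tr}C^{1/2},\qquad T\ge N/\|C\|^{1/2}.$$

### D.1. Bounds on the Audience's Loss

**LEMMA 1:** *For every experiment and every positive definite $\Sigma$,*
$$\frac1{N\,\mathbb E[T^{-2}]}\ \le\ N-L_G\ \le\ \frac{\operatorname{tr}\Sigma}{N}\operatorname{tr}(C\Sigma^{-1}).$$

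**Proof of Lemma 1:** Rescale so that $\operatorname{tr}\Sigma=N$, and consider the states $\Delta=\pm t$. Given $\tau$, the Neyman–Pearson lemma shows that the average error probability of any rule is at least $\Phi(-t\sqrt{\tau^\top\Sigma^{-1}\tau})$. The map $x\mapsto\Phi(-t\sqrt x)$ is convex, so $\rho\ge t\,\Phi(-t\sqrt{\operatorname{tr}(C\Sigma^{-1})})$. Maximizing over $t$ gives the second inequality.

For the first, adopt the treatment when $w^\top y>0$. In any state, and given $\tau$, this statistic is normal with mean $\Delta T$ and variance $\sigma^2=w^\top\Sigma w$. Conditional regret is thus at most $c\sigma/T$. As $\mathbb E[\sigma^2]\le N$, the Cauchy–Schwarz inequality gives $\rho\le c\sqrt{N\,\mathbb E[T^{-2}]}$. ■

**LEMMA 2:** *Suppose $\tau$ and $-\tau$ have the same distribution, $M^{-1}I\preceq C\preceq MI$, and $\operatorname{var}(\tau^\top B\tau)\le M\|B\|_F^2$ for every matrix $B$. Let*
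$$\Lambda\equiv\|I-C^{1/2}\|_F^2,\qquad\epsilon\equiv\max_i\left[(I-C)^2\right]_{ii}.$$
*There is $A$, depending only on $M$, such that $L_G\le(1+A/N)\Lambda$. If $\epsilon\le1/A$, then also $L_U\le(1+A\epsilon)\Lambda$.*

**Proof of Lemma 2:** Note that

$$(W-I)^2\preceq M(I-C^{1/2})^2\preceq M(I-C)^2.$$

As $\operatorname{tr}C=N$, the mean of $T$ is $\bar T=N-\Lambda/2$. Its variance is at most $M\|W-I\|_F^2\le M^2\Lambda$. As $T\ge N/\sqrt M$, a second-order Taylor expansion gives $\mathbb E[T^{-2}]\le\bar T^{-2}+3M^4\Lambda/N^4$. By Lemma 1,

$$N-L_G\ge\frac{\bar T^2}{N}\left(1-\frac{3M^4\Lambda}{N^2}\right)\ge N-\Lambda-\frac{3M^4\Lambda}N.$$

We now turn to $L_U$. Let $k_i\equiv\mathbb E[w_i\tau_i]=(C^{1/2})_{ii}$. The numbers $2(1-k_i)=[(I-C^{1/2})^2]_{ii}$ lie in $[0,\epsilon]$ and sum to $\Lambda$. Write observed outcomes as $y_i=s_i+\tau_ie_i$, where $s_i^2+e_i^2\le1$ and $\Delta=\frac1N\sum_ie_i$. The estimator $F\equiv\frac1N\sum_iw_iy_i/k_i$ satisfies

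$$N(F-\Delta)=\sum_i\frac{s_i}{k_i}w_i+\sum_ie_i\left(\frac{w_i\tau_i}{k_i}-1\right).$$

Both sums have mean zero. They are uncorrelated, because the first is odd in $\tau$ and the second is even.

The first sum has variance $\sum_is_i^2/k_i^2$. Up to a constant, the second equals $\tau^\top B\tau$ with $B=\operatorname{diag}(e_i/k_i)(W-I)$, so its variance is at most $M^2\epsilon\sum_ie_i^2/k_i^2$. For small $\epsilon$, it follows that

$$N^2V_U\le\sum_ik_i^{-2}\le N+(1+A\epsilon)\Lambda.$$

The inequality $N^2/(N+x)\ge N-x$ concludes the proof. ■

The next lemma adapts the Cramér–Rao and van Trees inequalities (Gill and Levit, 1995) to binary potential outcomes.

**LEMMA 3:** *Let $s$ have any distribution with full support on $\{-1,1\}^N$. Define $\psi_i\equiv(s_i-m_i)/(1-m_i^2)$ and $G\equiv\mathbb E[\psi\psi^\top]$. For every experiment and every $\eta\in(0,1)$,*
$$N-L_U\le\operatorname{tr}(CG),\qquad N-L_A\le\frac{\operatorname{tr}(CG)}{(1-\eta)^2}+\frac{\pi^2}{\eta^2}.$$

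**Proof of Lemma 3:** Draw $s$ independently of $\tau$, and let $Z\equiv\tau^\top\psi$. By (1),

$$\mathbb E[\psi_if]=\mathbb E[\partial_if]\quad\text{for all }f.\tag{3}$$

In particular $\mathbb E[Z]=0$. By definition, $\mathbb E[Z^2]=\operatorname{tr}(CG)$.

*Step 1: unbiased estimators.* Fix $s$ and $i$. Consider the two states in which each $j\ne i$ has outcome $s_j$ regardless of treatment, while $i$ has outcome $\tau_i$ in one state and $-\tau_i$ in the other. These states have $\Delta=\pm1/N$. Unbiasedness therefore implies $\mathbb E_{\mathcal E}[\tau_i\partial_iF(\tau,s)]=1/N$.

Summing over $i$ and using (3) gives $\mathbb E[F(\tau,s)Z]=1$. Now $F(\tau,s)$ is the estimation error in the state with outcomes $s$ and no treatment effect. By Cauchy–Schwarz, its mean square is at least $1/\operatorname{tr}(CG)$.

*Step 2: all estimators.* Draw $t$ with density $g(t)=\eta^{-1}\cos^2(\pi t/2\eta)$ on $[-\eta,\eta]$. Then draw the state independently across participants. Participant $i$ has outcome $\tau_i$ with probability $(\eta+t)/2$, outcome $-\tau_i$ with probability $(\eta-t)/2$, and outcome $s_i$ otherwise. Then $\mathbb E[\Delta|t]=t$, and $(\Delta,t)$ is independent of $(s,\tau)$.

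Extend $F(\tau,\cdot)$ multilinearly from $\{-1,1\}^N$. We have $\mathbb E[F|s,\tau,t]=F(\tau,(1-\eta)s+t\tau)$. Differentiating and using (3),

$$\frac{d}{dt}\mathbb E[F|t]=\frac{\mathbb E[FZ|t]}{1-\eta}.$$

Let $U\equiv Z/(1-\eta)+g'(t)/g(t)$. Integration by parts gives $\mathbb E[FU]=0$ and $\mathbb E[\Delta U]=-1$. Hence $1\le\mathbb E[(F-\Delta)^2]\,\mathbb E[U^2]$. Finally, $\mathbb E[U^2]=\operatorname{tr}(CG)/(1-\eta)^2+\pi^2/\eta^2$. ■

### D.2. Smooth Rerandomization

The next lemma controls both the optimal design and the least favorable skeptic. It concerns an Ising model. Variance bounds for such models are known when $\|Q\|<1$ (Bauerschmidt and Bodineau, 2019; Eldan, Koehler and Zeitouni, 2022). Anari, Koehler and Vuong (2024) and Mikulincer and Sohn (2025) allow a large eigenvalue of the sign that arises here. We need bounds for every fixed norm that are uniform in the rank. Step 1 below is the decomposition of Bauerschmidt and Bodineau, and Step 2 is what allows it to be iterated.

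**LEMMA 4:** *For every $M\ge1$ there are $\delta_1>0$ and $A$ with the following property. Let $0\preceq Q\preceq MI$ and $\max_iQ_{ii}\le\delta\le\delta_1$. Let $s\in\{-1,1\}^N$ have probability proportional to $\exp(-s^\top Qs/2)$, and covariance matrix $\Gamma$. Then*

*(i) $\operatorname{var}(f)\le A\sum_i\mathbb E[(\partial_if)^2]$ for all $f$;*

*(ii) $\Gamma\preceq2I$, and $\mathbb E[\exp(v^\top s)]\le\exp(|v|^2)$ for all $v$;*

*(iii) $\|\Gamma-(I+Q)^{-1}\|\le A\sqrt\delta$ and $\|\Gamma-(I+Q)^{-1}\|_F\le A\sqrt{\delta\operatorname{tr}Q}$.*

**Proof of Lemma 4:** Constants in $O(\cdot)$ depend only on $M$. Let $n\equiv\lceil12M\rceil$. For $k\le n$ and $\theta\in\mathbb R^N$, let

$$\mu_{k,\theta}(s)\propto\exp\left(-\frac k{2n}s^\top Qs+\theta^\top s\right).$$

We prove by induction on $k$ that, for all $\theta$ and $f$, under $\mu_{k,\theta}$,

$$\operatorname{cov}(s)\preceq\tfrac32I,\qquad\operatorname{var}(f)\le(4/3)^k\sum_i\mathbb E[(\partial_if)^2].\tag{4}$$

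For $k=0$, coordinates are independent and (4) follows from the Efron–Stein inequality.

*Step 1: increasing the penalty.* Assume (4) holds for $k$. The matrix $R\equiv I/6-Q/n$ satisfies $0\prec R\preceq I/6$. Since $|s|^2$ is constant, $\mu_{k+1,\theta}$ is proportional to $\mu_{k,\theta}(s)\exp(s^\top Rs/2)$. It is therefore a mixture of the measures $\mu_{k,\theta+z}$, in which $z$ has density proportional to

$$\exp(-z^\top R^{-1}z/2)\ \mathbb E_{\mu_{k,\theta}}[\exp(z^\top s)].$$

By (4), the Hessian of minus the log of this density is at least $(6-\frac32)I$. The inequality of Brascamp and Lieb (1976) implies that when this Hessian is at least $\lambda I$, every smooth $\phi$ satisfies $\operatorname{var}(\phi)\le\lambda^{-1}\mathbb E|\nabla\phi|^2$.

Take $\phi(z)=\mathbb E[f|z]$. Then $\nabla\phi=\operatorname{cov}(s,f|z)$, so $|\nabla\phi|^2\le\frac32\operatorname{var}(f|z)$. The law of total variance yields

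$$\operatorname{var}(f)\le\tfrac43\,\mathbb E[\operatorname{var}(f|z)].$$

This proves the second part of (4) for $k+1$. Applied to linear $f$, it also gives $\operatorname{cov}(s)\preceq2I$.

*Step 2: restoring the covariance bound.* Work under $\mu_{k+1,\theta}$. Within this step, write $Q$ for $\frac{k+1}nQ$, which satisfies the same hypotheses, and write $\Gamma$ for $\operatorname{cov}(s)$.

Let $Q^\circ$ be $Q$ with its diagonal set to zero, and let $h\equiv-Q^\circ s$. Then $m_i=\tanh(\theta_i+h_i)$. Moreover,

$$\sum_jQ_{ij}^2\le MQ_{ii},\qquad|Q_{ij}|\le\delta,\qquad\operatorname{var}(h_i)\le2MQ_{ii}.\tag{5}$$

Let $D$ be the diagonal matrix with entries $D_i\equiv\mathbb E[1-m_i^2]$, and let $r_i\equiv m_i-D_ih_i$. Applying (1) to $f=s_j$ gives $\Gamma-\operatorname{cov}(m,s)=D$. Equivalently,

$$(I+DQ)\Gamma=D+E,\qquad E\equiv\operatorname{cov}(r,s)+D(Q-Q^\circ)\Gamma.\tag{6}$$

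We show that $E$ is small. Let $\zeta_i\equiv1-m_i^2-D_i$. It has mean zero and is a 1-Lipschitz function of $h_i$, so $\mathbb E[\zeta_i^2]\le2M\delta$. Since $|\tanh''|\le1$, the mean value theorem gives

$$\partial_jr_i=-Q^\circ_{ij}\zeta_i+\epsilon_{ij},\qquad|\epsilon_{ij}|\le2Q_{ij}^2.\tag{7}$$

The symmetric matrix $(Q_{ij}^2)$ has row sums at most $M\delta$, and hence norm at most $M\delta$. The variance bound from Step 1 now gives, for every $v$,

$$\operatorname{var}(v^\top r)\le(4/3)^n\left(2M^2\sum_iv_i^2\,\mathbb E[\zeta_i^2]+8M^2\delta^2|v|^2\right)=O(\delta)|v|^2.$$

Together with $\Gamma\preceq2I$, this implies $\|E\|=O(\sqrt\delta)$.

Next, the matrix

$$(I+DQ)^{-1}D=D^{1/2}(I+D^{1/2}QD^{1/2})^{-1}D^{1/2}$$

has norm at most 1. Hence $(I+DQ)^{-1}=I-(I+DQ)^{-1}DQ$ has norm at most $1+M$. By (6), $\|\Gamma\|\le1+O(\sqrt\delta)$, which is at most $3/2$ if $\delta_1$ is small. This completes the induction.

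*Step 3: conclusion.* Take $k=n$. Point (i) is (4) at $\theta=0$. The log moment generating function of $s$ has zero gradient at the origin, and by (4) its Hessian is everywhere at most $2I$. This gives (ii).

For (iii), set $\theta=0$ and rewrite (6) as

$$(I+Q)\Gamma-I=(I-D)(Q\Gamma-I)+E.$$

We have $1-D_i\le\mathbb E[h_i^2]\le2MQ_{ii}$, so the right-hand side has operator norm $O(\sqrt\delta)$.

The matrices $I-D$ and $Q-Q^\circ$ have squared Frobenius norm $O(\sum_iQ_{ii}^2)=O(\delta\operatorname{tr}Q)$. Row $i$ of $\operatorname{cov}(r,s)$ has squared norm at most $2\operatorname{var}(r_i)$, which is $O(\delta Q_{ii})$ by (i), (5), and (7). Multiplying by $(I+Q)^{-1}$ proves (iii). ■

### D.3. The Main Results

**Proof of Proposition 1:** Constants in $O(\cdot)$ depend only on $q$.

*Step 1: point (i) for Gaussian outcomes.* Apply Lemma 1 with $\Sigma=S^{-1}$. As $\operatorname{tr}S^{-1}=N-d_q$ and $\operatorname{tr}(CS)=N+q\ell$,

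$$N-L_G\le(N-d_q)(1+q\ell/N)\le N-d_q+q\ell.\tag{8}$$

This step does not require small leverage.

*Step 2: point (i) for bounded outcomes.* Let $s$ have the distribution in Lemma 4 with $Q=qH$, and let $h=-Q^\circ s$. We compute the matrix $G$ of Lemma 3. Since $m_j=\tanh h_j$,

$$\psi_j=\tfrac12s_j\left(1+e^{-2s_jh_j}\right).$$

For $i\ne j$, direct computation gives

$$\partial_i\psi_j=\tfrac12\sinh(2Q_{ij})\,e^{-2s_jh_j}\,e^{-2Q_{ij}s_is_j}.$$

The factor $e^{-2s_jh_j}$ is the probability of $s$ with coordinate $j$ flipped, divided by the probability of $s$. Using (3) and changing variables,

$$G_{ij}=\tfrac12\sinh(2Q_{ij})\,\mathbb E\left[e^{2Q_{ij}s_is_j}\right]=\tfrac12\sinh(2Q_{ij})\Big(\cosh(2Q_{ij})+\mathbb E[s_is_j]\sinh(2Q_{ij})\Big).$$

By (5), $|Q_{ij}|=O(\delta)$ and $|\mathbb E[s_is_j]|=|\mathbb E[m_is_j]|=O(\sqrt\delta)$. Thus $G_{ij}=Q_{ij}+O(\sqrt\delta\,Q_{ij}^2)$. As $|C_{ij}|\le1$ and $\|Q\|_F^2\le q^2d$, every experiment satisfies

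$$\sum_{i\ne j}C_{ij}G_{ij}=q\ell-\operatorname{tr}Q+O(\sqrt\delta\,d).$$

On the diagonal, $G_{ii}=\mathbb E[\cosh^2h_i]$. By (5) and Lemma 4(ii), $h_i$ is sub-Gaussian with variance proxy $O(Q_{ii})$. Hence $G_{ii}=1+\mathbb E[h_i^2]+O(Q_{ii}^2)$. Lemma 4(iii) and $\|Q-Q^\circ\|_F=O(\sqrt{\delta d})$ give

$$\sum_i\mathbb E[h_i^2]=\operatorname{tr}(Q^\circ\Gamma Q^\circ)=\operatorname{tr}(Q^2S^{-1})+O(\sqrt\delta\,d).$$

Since $\operatorname{tr}Q-\operatorname{tr}(Q^2S^{-1})=d_q$, we conclude that

$$\operatorname{tr}(CG)=N-d_q+q\ell+O(\sqrt\delta\,d).$$

Lemma 3 now gives point (i) for $L_U$. As $\operatorname{tr}(CG)=O(N)$, taking $\eta=N^{-1/3}/2$ gives it for $L_A$.

*Step 3: point (ii).* Experiment $\mathcal E_q$ is the distribution in Lemma 4 with $Q=S^2-I\preceq(2q+q^2)H$. Hence

$$\|C-S^{-2}\|=O(\sqrt\delta),\qquad\|C-S^{-2}\|_F=O(\sqrt{\delta d}).$$

As $\|H\|_F\le\sqrt d$, the claim about $\ell=\operatorname{tr}(HC)$ follows.

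We check the hypotheses of Lemma 2. The design is symmetric, and for small $\delta$ the eigenvalues of $C$ are bounded above and away from zero. To bound $\operatorname{var}(\tau^\top B\tau)$, we may take $B$ symmetric with zero diagonal. Then $\partial_i(\tau^\top B\tau)=2(B\tau)_i$, and Lemma 4 bounds the variance by $O(\|B\|_F^2)$. Finally, $(I-S^{-2})^2\preceq4q^2H$, so $\epsilon=O(\delta)$.

By (2), $\|C^{1/2}-S^{-1}\|_F=O(\sqrt{\delta d})$. Also $\|I-S^{-1}\|_F^2\le q^2\min\{d,d^2\}$ and $d/N\le\delta$. It follows that

$$\Lambda=\operatorname{tr}[(I-S^{-1})^2]+O(\sqrt\delta\,d),\qquad\Lambda/N=O(\sqrt\delta\,d).$$

Lemma 2 gives the required upper bounds on $L_G$ and on $L_A\le L_U$. The matching lower bounds follow from point (i). ■

**Proof of Corollary 1:** For a projection, $d_q=qd/(1+q)$. By Proposition 1(i), $\liminf L/d\ge q/(1+q)-qa$ for every $q>0$. The supremum over $q$ is $(1-\sqrt a)^2$. By Proposition 1(ii), $\mathcal E_q$ has $\ell/d\to(1+q)^{-2}$ and $L/d\to q^2/(1+q)^2$. ■

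**Proof of Proposition 2:** We first show that

$$\|C-I+(1-v_K)H\|_F\to0.\tag{9}$$

Write $H=XX^\top$, where $X^\top X=I_d$ and the rows $x_i$ satisfy $|x_i|^2\le\delta$. Let $\mathbb E_0$ denote expectation under coin flips. Under coin flips, $z\equiv X^\top\tau$ converges in distribution to $\xi\sim\mathcal N(0,I_d)$.

Let $z'$ be an independent copy of $z$. The density of $\mathcal E^K$ relative to coin flips lies between

$$K\,\mathrm{Prob}(|z'|>|z|\mid z)^{K-1}\qquad\text{and}\qquad K\,\mathrm{Prob}(|z'|\ge|z|\mid z)^{K-1}.$$

It therefore equals $\phi(z)+o(1)$ uniformly, where $\phi(z)\equiv K\,\mathrm{Prob}(\chi^2_d>|z|^2)^{K-1}$.

Fix $\epsilon'>0$, and choose a smooth, compactly supported $\tilde\phi$ that is uniformly within $\epsilon'$ of $\phi$. The products $\tau_i\tau_j$, for $i<j$, are orthonormal under $\mathbb E_0$. By Bessel's inequality, the off-diagonal entries of $C$ differ from $\mathbb E_0[\tilde\phi(z)\tau_i\tau_j]$ by $O(\epsilon')+o(1)$ in Frobenius norm. Uniformly over $i\ne j$,

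$$\mathbb E_0[\tilde\phi(z)\tau_i\tau_j]=\mathbb E_0[\partial_i\partial_j\tilde\phi(z)]=x_i^\top\left(\mathbb E[\nabla^2\tilde\phi(\xi)]+o(1)\right)x_j.$$

Gaussian integration by parts gives

$$\mathbb E[\nabla^2\tilde\phi(\xi)]=\mathbb E[\tilde\phi(\xi)(\xi\xi^\top-I_d)]=(v_K-1)I_d+O(\epsilon').$$

Since $\sum_{i,j}|x_i|^2|x_j|^2=d^2$ and $\sum_iH_{ii}^2\to0$, letting $\epsilon'\to0$ proves (9).

It follows that $\ell\to dv_K$ and, by (2), that $\Lambda\to d(1-\sqrt{v_K})^2$. The design is symmetric. Its density is at most $K$, so $\operatorname{var}(\tau^\top B\tau)\le2K\|B\|_F^2$. By (9), the eigenvalues of $C$ are eventually in $[v_K/2,2]$, and $\epsilon\to0$. Also $N\ge d/\delta\to\infty$. Lemma 2 gives the upper bounds on $L_U$ and $L_G$, and Corollary 1 gives the lower bounds. ■

**Proof of Proposition 3:** The inequality has the same form as the uncertainty principle of Landau and Pollak (1961). We prove it directly.

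Let $\kappa\equiv d/N$ and $m\equiv\ell/N$. Lemma 1 with $\Sigma=I$ gives $L_G\ge0$, so we may assume $m<\kappa$. This forces $\kappa<1$, since $H=I$ gives $m=1$. By (8) and $d_q\ge qd/(1+q)$, for every $z=1+q>1$,

$$1-L_G/N\le(1-\kappa+\kappa/z)(1-m+mz).$$

Take $z^2=\kappa(1-m)/[(1-\kappa)m]$, or let $z\to\infty$ if $m=0$. This yields

$$1-\frac{L_G}N\le\left(\sqrt{\kappa m}+\sqrt{(1-\kappa)(1-m)}\right)^2=\cos^2\left(\arcsin\sqrt\kappa-\arcsin\sqrt m\right),$$

which is the desired inequality.

For sharpness, write $\kappa=k/n$ with $n$ a power of 2. Take $n$ mutually orthogonal vectors in $\{-1,1\}^n$. Divide participants into sites of size $n$, and let $H$ project on the first $k$ vectors within each site.

Set $a\equiv m/\kappa$ and $b\equiv(1-m)/(1-\kappa)$. Each site independently uses one of the vectors as its assignment, with a fair random sign. Each of the first $k$ vectors has probability $a/n$, and each of the others has probability $b/n$. Then $C=aH+b(I-H)$ and $\ell=mN$.

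The ratio $T/N$ is an average of i.i.d. site variables. They are bounded below by $b^{-1/2}$ and have mean

$$\kappa\sqrt a+(1-\kappa)\sqrt b=\sqrt{\kappa m}+\sqrt{(1-\kappa)(1-m)}.$$

By the law of large numbers and bounded convergence, the lower bound in Lemma 1 matches the upper bound above as the number of sites grows. ■

**Proof of Corollary 2:** Let $\alpha\equiv\arcsin\sqrt{d/N}$ and $\beta\equiv\arcsin\sqrt{\ell/N}$. By Proposition 3,

$$\gamma\le\sin^2\alpha-\sin^2\beta=\sin(\alpha+\beta)\sin(\alpha-\beta)\le\sqrt{L_G/N}.$$

For bounded outcomes, apply Proposition 1(i) with $q=1$ to the matrix $tH$, where $0<t\le\min\{\delta_0,1\}$. This matrix has leverage at most $t$ and imbalance $t\ell$. Moreover, $\operatorname{tr}[tH(I+tH)^{-1}]\ge td-t^2N$. Hence

$$L_A\ge\left(t\gamma-t^2-At^{3/2}\right)N-AN^{2/3}.$$

Since $\gamma\le1$, taking $t$ to be a small universal multiple of $\gamma^2$ concludes the proof. ■
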